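# Seamed Histograms for Rangesum Queries in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-dimensional histogram tiles an $N\times N$ array by rectangular buckets and assigns each bucket a real height. Its *rangesum error* is its expected square error on the sum over a uniformly random rectangle. In one dimension, Muthukrishnan and Strauss made this error decompose by placing a bucket of size one between neighboring buckets, which doubles their number. We ask what takes the place of that bucket in two dimensions, and what it costs.

Our answer is a *seam*, a strip one cell wide that carries a one-dimensional histogram. The error of a seamed histogram splits into independent terms. Every $B$-bucket histogram is exactly a seamed histogram of size $O(B\log B)$, and this bound is tight for seamed histograms.

As a result, we find in polynomial time a tiling with $O(B\log B)$ buckets whose error is at most that of the best $B$-bucket tiling. If the error may be $1+\epsilon$ times larger, the time drops to $O(N^2)+(B\log(N)/\epsilon)^{O(1)}$. For polynomially bounded integer data, a randomized sketch gives the latter guarantee under additive updates, with $O(\log^3N)$ update time and $(B\log(N)/\epsilon)^{O(1)}$ space and query time. We know of no earlier approximation algorithm for rangesum histograms in two dimensions. When buckets may overlap, we match the $B$-bucket optimum in any fixed dimension $d$ with $O(B\log^{d-1}B)$ buckets, in polynomial time.

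## 1 Introduction

A table with two ordered attributes gives rise to an $N\times N$ array $\mathbf A$. A *$B$-bucket histogram* $\mathbf H$ is a partition of the array into at most $B$ axis-parallel rectangles, with a real height on each. A query optimizer uses $\mathbf H$ to estimate the sum of $\mathbf A$ over a rectangle. We measure $\mathbf H$ by the expected square error of this estimate when all rectangles are equally likely. Following [15], an *$(\alpha,\beta)$-approximation* produces at most $\alpha B$ buckets and has at most $\beta$ times the error of the best $B$-bucket histogram.

The obstacle is that a query spanning several buckets ties their errors together. In one dimension, Muthukrishnan and Strauss [15] removed this dependence with *alternating histograms*, in which every second bucket has size one. The height of that bucket absorbs the dependence between its two sides. Dynamic programming then gives a $(2,1)$-approximation.

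Is there a two-dimensional alternating histogram? A line across a rectangle transmits an entire function of the position along the line, so a constant number of heights cannot absorb it. This function depends on buckets far from the line, and a correction made along one line disturbs the others. It is not evident that a nearly linear number of extra buckets can suffice.

The guarantees that we know for multidimensional histograms concern pointwise error. For that error, optimal *hierarchical* tilings, those formed by recursive straight cuts, can be found by dynamic programming, while optimizing over arbitrary tilings is NP-hard [14]. Binary space partitions compare the two classes [2]. Dynamic algorithms appear in [16, 19], and learning algorithms in [5]. Constructions aimed at range selectivity, such as [3, 11, 17], are heuristics evaluated by experiment. Optimization of range error itself has been studied in one dimension, for histograms [9, 15] and for wavelet synopses [9, 13].

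The best two-dimensional bound that we can extract from these techniques comes from wavelets. Keeping the largest coefficients in the basis of Section 4.1 matches the optimal error with $O(B\log^2N)$ overlapping rectangles. Overlaying them gives a tiling with $O(B^2\log^4N)$ buckets.

We treat both settings of [15].

- *Offline.* The array is given in full.
- *Dynamic maintenance.* The array starts at zero and receives additive updates to single entries. A histogram may be requested at any time.

Our results are as follows, for $B\ge2$ and $0<\epsilon<1$.

1. *There is an $(O(\log B),1)$-approximation that runs in time $O(N^7B\log B)$* (Theorem 3.1). Its output is hierarchical, and it competes with arbitrary tilings. The factor $\log B$ is necessary for the representation that we use (Theorem 3.2). This is not a hardness result for the problem.

2. *There is an $(O(\log B),1+\epsilon)$-approximation that runs in time $O(N^2)+(B\log(N)/\epsilon)^{O(1)}$* (Theorem 4.1). The first term is the size of the input.

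3. *For polynomially bounded integer data, an $(O(\log B),1+\epsilon)$-approximation can be maintained with high probability in $O(\epsilon^{-2}B\log B\log^3N)$ words* (Theorem 4.2). An update takes time $O(\log^3N)$, and producing the histogram takes time $(B\log(N)/\epsilon)^{O(1)}$.

4. *For overlapping buckets in any fixed dimension $d$, there is a polynomial-time $(O(\log^{d-1}B),1)$-approximation* (Theorem 5.1).

Here is an outline of the method. Rangesum error is a Euclidean distance between centered prefix arrays. Each cut of a rectangle splits this space into three orthogonal parts: one for each side, and a one-dimensional problem along the cut. The corrections that keep the parts orthogonal lie in strips one cell wide. On such a strip, overlaying histograms only adds their numbers of boundaries, so the quadratic loss of the wavelet method disappears. It remains to cut an arbitrary tiling so that all the one-dimensional problems together need few pieces.

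Several ingredients are borrowed. The passage to prefix arrays is from [15]. The splitting uses unbalanced Haar vectors [10], and optimizing over such splittings is in the spirit of best-basis search [6]. Our cutting rule adapts Preparata's trapezoid method for point location [18]. Sections 4 and 5 use Alpert's piecewise-linear wavelets [1]. Section 4 also follows the strategy of [7, 8], which is to optimize against an accurate intermediate summary.

## 2 Preliminary Definitions

On each axis there are *points* $[0,N]=\{0,\dots,N\}$ and *cells* $[0,N)$. The *ends* of cell $i$ are the points $i$ and $i+1$. Signals are indexed by cells and prefix arrays by points. For an interval of points $I=[a,b]$, write $I^\circ=[a,b)$ for the cells with both ends in $I$. A *box* is a product $R=I\times J$ of intervals of points, and $R^\circ=I^\circ\times J^\circ$.

Define
$$(\Sigma f)[x]=\sum_{i<x}f[i],\qquad (\Delta p)[i]=p[i+1]-p[i],$$
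and let $\Pi$ subtract from a vector on $[0,N]$ its mean. The *centered prefix array* of a signal $\mathbf F$ is
$$\widehat{\mathbf F}=(\Pi\Sigma\otimes\Pi\Sigma)\mathbf F .$$
The map $\mathbf F\mapsto\widehat{\mathbf F}$ is a linear bijection onto the *centered* arrays, those whose rows and columns all sum to zero. Its inverse is the mixed difference $\Delta\otimes\Delta$.

A query is the rectangle $[\ell_1,r_1)\times[\ell_2,r_2)$, with four independent uniform endpoints in $[0,N]$. Reversing a range negates the answer. Conditioning on $\ell_1<r_1$ and $\ell_2<r_2$ would only multiply all errors by a common factor.

**Lemma 2.1.** *The expected square error of $\mathbf H$ on $\mathbf A$ is $\frac{4}{(N+1)^2}\|\widehat{\mathbf A}-\widehat{\mathbf H}\|^2$, where $\|\cdot\|$ is the Euclidean norm.*

**Proof:** The error of a query is the inner product of $(\Sigma\otimes\Sigma)(\mathbf A-\mathbf H)$ with $(e_{r_1}-e_{\ell_1})\otimes(e_{r_2}-e_{\ell_2})$. The two factors are independent, and $E[(e_r-e_\ell)(e_r-e_\ell)^T]=\frac{2}{N+1}\Pi$. ∎

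Let $U(I)$ be the space of vectors supported on $I$ that sum to zero, and let $U(I\times J)=U(I)\otimes U(J)$. Let $\lambda_I\in U(I)$ take the value $x-(a+b)/2$ at $x\in I=[a,b]$. "Linear" functions may have a constant term.

Running times count exact arithmetic operations. On rational input, all numbers needed are rationals of polynomial length. Logarithms are to base 2.

## 3 Offline Algorithms

We define seamed histograms, show how to optimize over them, and then determine the size they need in order to represent all $B$-bucket histograms.

### 3.1 Seamed Histograms

A *cut at position $z$* splits $I=[a,b]$ into $I'=[a,z]$ and $I''=[z+1,b]$. Let $h\in U(I)$ be the unit vector that is a negative constant on $I'$ and a positive constant on $I''$. Then $U(I)$ is the orthogonal sum of $U(I')$, $U(I'')$ and the span of $h$. So a *vertical cut* of $R=I\times J$ into $R'=I'\times J$ and $R''=I''\times J$ gives an orthogonal decomposition
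$$U(R)=U(R')\oplus U(R'')\oplus\big(h\otimes U(J)\big).\tag{1}$$
The *seam* of the cut is the strip of cells $\{z\}\times J^\circ$. The set $R^\circ$ is the disjoint union of $R'^\circ$, $R''^\circ$ and the seam. Horizontal cuts are symmetric, and we state definitions for vertical cuts only.

A *cut tree* starts from $[0,N]^2$ and cuts recursively. Its leaves partition the points. The sets $R^\circ$ of its leaves, together with its seams, partition the cells. By (1), the centered arrays are the orthogonal sum of one space $U(R)$ for each leaf and one space $h\otimes U(J)$ for each internal node.

**Definition 1.** A *pattern* is a cut tree together with, at each internal node $R$, a partition of the uncut side $J$ into $b_R\ge1$ intervals, called *pieces*. Its *size* is the number of leaves plus $\sum_Rb_R$. Its *space* is spanned by

- $\lambda_I\otimes\lambda_J$, for each leaf $I\times J$;
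- $h\otimes g$, for each internal node and each $g\in U(J)$ that is linear on every piece.

A signal $\mathbf H$ is a *seamed histogram of size $s$* if $\widehat{\mathbf H}$ lies in the space of a pattern of size at most $s$. For $Z\subseteq[0,N)$, it is *$Z$-aligned* if the pattern can be chosen with all cuts and all boundaries between pieces at positions in $Z$. ∎

For example, let $N=3$ and cut vertically at position 1. Then $h=\frac12(-1,-1,1,1)$ and $\Delta h=(0,1,0)$, so the term $h\otimes g$ is a histogram on the middle column. The left leaf has $\Delta\lambda_{[0,1]}=(1,-\frac12,0)$. It places a bucket on the left column and a correction on the seam. The same definition in one dimension gives exactly the alternating histograms.

**Lemma 3.1.** *Let $\mathbf F$ be a signal and $R=I\times J$ a box.*

*(a) The projection of $\widehat{\mathbf F}$ onto $U(R)$ is a multiple of $\lambda_I\otimes\lambda_J$ if and only if $\mathbf F$ is constant on $R^\circ$.*

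*(b) For a vertical cut of $R$, the projection of $\widehat{\mathbf F}$ onto $h\otimes U(J)$ is $h\otimes g$, where*
$$(\Delta g)[j]=\sum_{i\in I^\circ}w_i\,\mathbf F[i,j]\qquad(j\in J^\circ)$$
*and the weights $w_i$ are positive and depend only on the cut.*

**Proof:** (a) The projection restricts $\widehat{\mathbf F}$ to $R$ and subtracts a function of $x$ and a function of $y$. Its mixed difference on $R^\circ$ is therefore $\mathbf F$. An element of $U(R)$ is determined by its mixed difference on $R^\circ$, and that of $\lambda_I\otimes\lambda_J$ is identically 1.

(b) The vector $g$ is the restriction of $h^T\widehat{\mathbf F}$ to $J$, minus its mean. Since $h$ sums to zero, the $i$th entry of $h^T\Pi\Sigma$ is $w_i=\sum_{x>i}h[x]$. This is positive for $i\in I^\circ$ and zero otherwise. Taking differences in $y$ gives the formula. ∎

We call $g$ the *profile* of $\mathbf F$ at the cut. The next lemma shows that the terms of a seamed histogram can be overlaid at linear cost.

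**Lemma 3.2.** *A seamed histogram of size $s$ is a hierarchical histogram with at most $19s$ buckets. The buckets can be computed from the terms in time polynomial in $s$.*

**Proof:** Let $R=[a,b]\times[c,d]$ be a node, with sides $I$ and $J$. Ignore cells outside the array. Each of the strips
$$\{a-1\}\times J^\circ,\quad \{b\}\times J^\circ,\quad I^\circ\times\{c-1\},\quad I^\circ\times\{d\}$$
lies within one seam, that of the ancestor whose cut created this side of $R$. Also, a cell with some corners in $R$ and some outside $R$ has its corners in different leaves, so it lies in a seam. Call a contiguous part of one seam a *segment*.

If $R$ is a leaf, the signal $\Delta\lambda_I\otimes\Delta\lambda_J$ is constant on $R^\circ$, on each of the four strips, and on each of the four corner cells between them. It vanishes elsewhere. So it uses $R^\circ$ and at most 8 segments.

If $R$ is cut vertically at $z$, then $\Delta h$ is supported on the cells $a-1,z,b$. The vector $\Delta g$ consists of at most $2b_R-1$ constant runs in $J^\circ$ and the two cells $c-1,d$. So $\Delta h\otimes\Delta g$ is a linear combination of the indicators of at most $3(2b_R+1)\le9b_R$ segments.

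There are at most $9s$ segments in all, and each adds at most two boundaries to its seam. There are at most $s$ leaves and seams. This gives at most $19s$ buckets. To obtain them hierarchically, cut on both sides of the root's seam, subdivide the seam, and recurse on the two sides. ∎

### 3.2 An $(O(\log B),1)$-Approximation

The *moments* of an array $\mathbf P$ on a box $R$ are the four sums $\sum_{(x,y)\in R}x^py^q\,\mathbf P[x,y]$ with $p,q\in\{0,1\}$.

**Lemma 3.3.** *Let $Z\subseteq[0,N)$ and $m=|Z|+1$. Suppose the moments of $\widehat{\mathbf F}$ are available in constant time on all boxes obtainable by cuts at positions in $Z$. Then a $Z$-aligned seamed histogram $\mathbf H$ of size $s$ that minimizes $\|\widehat{\mathbf F}-\widehat{\mathbf H}\|$ can be found in time $O(m^7s+m^5s^2)$.*

**Proof:** For a fixed pattern, the best $\widehat{\mathbf H}$ is the projection of $\widehat{\mathbf F}$ onto its space. So we maximize the square norm of that projection, which we call the *gain*. By orthogonality, the gain is a sum over nodes.

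The gain of a leaf is the square norm of the projection onto $\lambda_I\otimes\lambda_J$. For an internal node, let $p$ be the restriction of $h^T\widehat{\mathbf F}$ to $J$. The gain is the sum, over pieces, of the square norm of the least squares line of $p$ on that piece, minus the square norm of the least squares constant of $p$ on $J$. Each of these quantities is determined by $O(1)$ moments.

For each box $R$ and cut $\kappa$, the usual one-dimensional dynamic program finds the best gain $\gamma(R,\kappa,b)$ with at most $b$ pieces, for all $b\le s$, in time $O(m^2s)$. Let $\gamma(R,t)$ be the best gain of a subtree at $R$ of size at most $t\ge1$. It is the larger of the leaf gain of $R$ and
$$\max_{\kappa}\ \max_{b+t'+t''\le t}\ \big[\gamma(R,\kappa,b)+\gamma(R',t')+\gamma(R'',t'')\big],$$
where $b,t',t''\ge1$. For fixed $R$ and $\kappa$, the inner maxima for all $t$ take time $O(s^2)$. There are $O(m^5)$ pairs $(R,\kappa)$. ∎

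We now show that small patterns suffice. Section 4 needs this for a slightly larger class than the $B$-bucket histograms.

Extend a signal by zero outside the array. A unit segment joining adjacent points is a *wall* if the cells on its two sides have different values. A point is a *vertex* if both a horizontal and a vertical wall end there. If a wall ends at a point that is not a vertex, then the unit segment that continues it is also a wall. Walls therefore join into *edges*, which are straight paths from a vertex to a vertex with no vertex in between. A horizontal and a vertical edge can share only an endpoint of both.

Every vertex of a histogram is a corner of a bucket. So a $B$-bucket histogram has at most $4B$ vertices. Put
$$\sigma(v)=1+11v\lceil\log(2v+1)\rceil .$$

**Lemma 3.4.** *Let $\mathbf H$ have $v$ vertices. Suppose that for every coordinate $p$ of every vertex, $Z$ contains $\{p-1,p\}\cap[0,N)$. Then $\mathbf H$ is a $Z$-aligned seamed histogram of size $\sigma(v)$.*

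**Proof:** If $v=0$ then $\mathbf H=0$, so assume $v\ge1$. Let $D=\lceil\log(2v+1)\rceil$, and let $v(R)$ count the vertices in $R$. Build a balanced binary tree $X$ of intervals that cuts $[0,N]$ at the positions $x-1$ and $x$, for every abscissa $x$ of a vertex. It has depth at most $D$, and each such abscissa forms a leaf by itself.

Call a horizontal edge *long* in $R=I\times[c,d]$ if it meets $R$, its height lies in $[c,d)$, and it has no endpoint in $R$. Grow the cut tree by the following rules, which keep $I$ a node of $X$.

1. If $R$ has a long edge, cut horizontally at the height of one. The order is specified below.
2. Otherwise, if $v(R)>0$ and $|I|>1$, cut vertically as $X$ cuts $I$.
3. Otherwise, $R$ is a leaf.

No vertical edge is ever split. This is clear for rule 2. For rule 1 at height $y$, the points $(x,y)$ with $x\in I$ are interior to a horizontal edge, so they lie on no vertical edge. Hence every vertical edge that meets a node $R$ has its endpoints in $R$.

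*The pattern represents $\mathbf H$.* At a leaf, either $R^\circ$ is empty, or $R$ has no vertex and no long edge. In the second case no wall separates two cells of $R^\circ$. So Lemma 3.1(a) applies at every leaf.

At a vertical cut there is no long edge. If rows $y-1$ and $y$ of $R^\circ$ differ, then $R$ contains a vertex at height $y$. Split $J$ at these at most $v(R)$ positions. By Lemma 3.1(b), the profile is linear on each piece. At a horizontal cut the same argument applies to columns, because vertical edges meeting $R$ have endpoints in $R$. Thus $b_R\le1+v(R)$ at every internal node, and all positions used lie in $Z$. If there are $t$ internal nodes, the size is at most
$$1+2t+\sum_{R\text{ internal}}v(R).\tag{2}$$

*Vertical cuts.* Each vertex lies in at most $D$ vertically cut nodes. So the sum of $v(R)$ over these nodes is at most $vD$, and there are at most $vD$ of them.

*Number of horizontal cuts.* The root has no long edge, and horizontal cuts create no new long edges. So horizontal cuts come in *phases*. A phase starts at a child $R_1$ of a vertically cut node $R_0$ and makes one cut for each long edge of $R_1$. These edges have distinct heights. None is long in $R_0$, so each has an endpoint in $R_0$. The phase therefore makes at most $v(R_0)$ cuts. In total there are at most $2vD$ horizontal cuts, and $t\le3vD$.

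*Order of horizontal cuts.* The long edges of a box $R$ divide it into horizontal slabs. Choose a slab such that the slabs below it contain at most $v(R)/2$ vertices, and so do the slabs above it. Isolate it with at most two cuts, and call this a *round*. Then recurse on the parts below and above.

A vertex leaves a round either in a box with at most half as many vertices, or in the chosen slab. The first happens at most $\log v$ times in all. The second ends the phase for that vertex, so it happens at most $D$ times. Each vertex thus lies in at most $2(\log v+D)\le4D$ horizontally cut nodes.

By (2), the size is at most $1+6vD+vD+4vD=\sigma(v)$. ∎

In summary,

**Theorem 3.1.** *Given $\mathbf A$ and $B\ge2$, one can find in time $O(N^7B\log B)$ a hierarchical histogram with $O(B\log B)$ buckets whose rangesum error is at most that of every $B$-bucket histogram.*

**Proof:** Let $s=\sigma(4B)$. If $s\ge N^2$, output $\mathbf A$. Otherwise, tabulate prefix sums for the four moments of $\widehat{\mathbf A}$, and apply Lemma 3.3 with $Z=[0,N)$. By Lemma 3.4, every $B$-bucket histogram is among the candidates. Lemma 2.1 gives the error bound, and Lemma 3.2 gives the number of buckets. ∎

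### 3.3 The Logarithm Is Needed for Seamed Histograms

In one dimension, alternating histograms cost a factor of 2. In two dimensions, the factor for seamed histograms is $\Theta(\log B)$.

**Theorem 3.2.** *For $B\ge2$ and $N\ge2B$, there is a $4B$-bucket histogram that is not a seamed histogram of any size less than $\frac B2\lfloor\log(B/2)\rfloor$.*

**Proof:** Mark the cells $(2k,2k)$ for $0\le k<B$, and let $\mathbf H$ be their indicator. Each marked row takes at most three buckets and each gap between or after these rows takes one, so $4B$ buckets suffice.

Consider any pattern whose space contains $\widehat{\mathbf H}$. Let $n(R)$ count the marked cells in $R^\circ$. At a vertical cut, Lemma 3.1(b) shows that the difference of the profile is nonzero in exactly $n(R)$ rows of $J^\circ$, no two of them adjacent. So it has at least $2n(R)-1$ runs, which forces $b_R\ge n(R)$. The same holds at horizontal cuts.

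A seam contains at most one marked cell. So does the set $R^\circ$ of a leaf, by Lemma 3.1(a). The marked cells thus belong to $B$ distinct nodes. Fewer than $B/2$ nodes have depth less than $\lfloor\log(B/2)\rfloor$. A marked cell is counted in $n(R)$ for every proper ancestor $R$ of its node, so $\sum_Rb_R\ge\frac B2\lfloor\log(B/2)\rfloor$. ∎

On this signal the optimal error is zero. So smaller seamed histograms do not approximate it within any factor $\beta$.

## 4 Linear Time and Dynamic Maintenance

We first replace $\mathbf A$ by a short summary. We then show that the optimum can be moved onto the coarse grid of that summary, where Lemma 3.3 is fast.

### 4.1 A Summary of the Signal

Let $\mathrm{Lin}(L)$ be the space of vectors supported on an interval $L$ and linear there. If $L$ is cut into $L'$ and $L''$, let $W_L$ be the orthogonal complement of $\mathrm{Lin}(L)$ in $\mathrm{Lin}(L')\oplus\mathrm{Lin}(L'')$. It has dimension at most 2. Fix an orthogonal basis of $W_L$ by the Gram–Schmidt process, depending only on $L$ and the cut.

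For a binary tree $T$ of intervals with root $[0,N]$, let $\Psi(T)$ consist of $\lambda_{[0,N]}$ and these bases for all internal nodes. It is an orthogonal basis of the zero-sum vectors that are linear on every leaf of $T$. Each member is computable in constant time, as a pair of linear functions, and can be scaled to have integer entries of size $N^{O(1)}$.

The vector $\Sigma\mathbf 1_{[p,q)}$ is linear on $L$ unless $L$ contains $p$ or $q$. Hence, if $T$ has depth at most $D$,
$$\Pi\Sigma\mathbf 1_{[p,q)}\text{ is orthogonal to all but at most }4D+1\text{ members of }\Psi(T).\tag{3}$$

In this section $T$ is balanced and has singleton leaves. The normalized products of two members of $\Psi(T)$ form an orthonormal basis of the centered arrays. The *coefficients* of a signal $\mathbf F$ are those of $\widehat{\mathbf F}$ in this basis. By (3), the indicator of a rectangle has $O(\log^2N)$ nonzero coefficients.

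Put $s=\sigma(144B)$. Let $K=O(B\log B\log^2N)$ bound the number of nonzero coefficients of any histogram with $19s$ buckets. Let $\mathbf H^*$ be an optimal $B$-bucket histogram for $\mathbf A$, and let $\delta=\|\widehat{\mathbf A}-\widehat{\mathbf H}^*\|$.

**Definition 2.** For $0<\eta<1$, an *$\eta$-summary* of $\mathbf A$ is a signal $\mathbf G$, given as a list of $O(K/\eta^2)$ nonzero coefficients, such that

- $\|\widehat{\mathbf A}-\widehat{\mathbf G}\|\le C\delta$, and
- every coefficient of $\mathbf A-\mathbf G$ has magnitude at most $C\eta\delta/\sqrt K$.

Here $C$ is a sufficiently large absolute constant. ∎

For a vector $u$, let $\mathrm{tail}_k(u)$ be its norm after its $k$ largest entries in magnitude are deleted. We use two known sketches of a vector $u$ of dimension $N^2$, with integer entries of size $N^{O(1)}$, under additive updates. Each takes $O(k\log N)$ words and $O(\log N)$ time per update. Each succeeds with probability $1-N^{-c}$, for any fixed $c$, when the updates do not depend on its random choices.

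- The sketch of Larsen, Nelson, Nguyễn and Thorup [12] lists $O(k)$ indices, including all $i$ with $|u_i|>\mathrm{tail}_k(u)/\sqrt k$, in time $k(\log N)^{O(1)}$.
- CountSketch [4] estimates any $u_i$ to within $\mathrm{tail}_k(u)/\sqrt k$, in time $O(\log N)$.

**Lemma 4.1.** *An $\eta$-summary can be computed offline in time $O(N^2)$. For integer signals with entries of size $N^{O(1)}$, one can be recovered with probability $1-N^{-c}$, in time $(K\log(N)/\eta)^{O(1)}$, from a sketch of $O(\eta^{-2}K\log N)$ words that has update time $O(\log^3N)$.*

**Proof:** Let $a$ be the vector of coefficients of $\mathbf A$, and let $k=\lceil K/\eta^2\rceil$. Comparison with $\mathbf H^*$ shows that $\mathrm{tail}_K(a)\le\delta$.

The one-dimensional transform takes time $O(N)$, by accumulating moments up $T$. Applying it to rows and then columns gives $a$ in time $O(N^2)$. Keep the $K+k$ largest coefficients, using linear-time selection. The discarded ones have total norm at most $\delta$, and each has magnitude at most $\delta/\sqrt k$.

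For the sketch, let $\phi$ range over the products of the integer-scaled basis vectors. Fix $M=N^{O(1)}$ with $M\ge\|\phi\|$ for all $\phi$. Choose a power of two $\rho_\phi\ge1$ such that $d_\phi=\rho_\phi\|\phi\|$ lies in $[M,2M)$. Then
$$u_\phi=d_\phi a_\phi=\rho_\phi\langle(\Sigma\otimes\Sigma)\mathbf A,\phi\rangle$$
is an integer of size $N^{O(1)}$, and $\mathrm{tail}_k(u)\le2M\delta$. By (3), an update to $\mathbf A$ changes $O(\log^2N)$ entries of $u$. Feed these changes to both sketches.

To form $\mathbf G$, give each listed $\phi$ the estimate of $u_\phi$ divided by $d_\phi$, and set the other coefficients to zero. Every coefficient of $\mathbf A-\mathbf G$ is then at most $2\delta/\sqrt k$ in magnitude. The $O(k)$ indices that are listed or lie in the support of $\mathbf H^*$ contribute $O(\delta^2)$ to $\|\widehat{\mathbf A}-\widehat{\mathbf G}\|^2$. The remaining indices contribute at most $\delta^2$. ∎

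### 4.2 From the Summary to a Histogram

**Lemma 4.2.** *Partition $[0,N]$ into intervals, called blocks, and let $\Gamma$ be the orthogonal projection onto the vectors that are linear on every block. For a $B$-bucket histogram $\mathbf H^*$, define $\mathbf H'$ by $\widehat{\mathbf H}'=(\Gamma\otimes\Gamma)\widehat{\mathbf H}^*$. Then $\mathbf H'$ has at most $144B$ vertices, and their coordinates are endpoints of blocks.*

**Proof:** The projection $\Gamma$ fixes constants, so it commutes with $\Pi$. Thus $\mathbf H'$ is well defined, and $\mathbf H'=(S\otimes S)\mathbf H^*$ with $S=\Delta\Gamma\Sigma$. Extend $S$ by the identity to cells outside the array.

For each block $L$, the vector $Sf$ is constant on $L^\circ$. So if $x$ is not an endpoint of its block, columns $x-1$ and $x$ of $\mathbf H'$ agree, and no vertex has abscissa $x$. The same holds for ordinates.

Suppose the ends of cell $i$ lie in blocks $L$ and $L'$, which may coincide. Then $(Sf)[i]$ depends only on $\Sigma f$ on $L\cup L'$, up to an additive constant. So it is a linear combination of the values of $f$ on $(L\cup L')^\circ$. The weights sum to 1, because $\Gamma$ fixes linear functions. Let $\Omega(x)$ be the union of the block of $x$ and its neighboring blocks. It follows that for $i\in\{x-1,x\}$, the value $(Sf)[i]$ is a combination, with weights summing to 1, of values of $f$ on cells with an end in $\Omega(x)$. This also holds for $i=-1$ and $i=N$.

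Now suppose that the box $\Omega(x)\times\Omega(y)$ contains no vertex of $\mathbf H^*$. Every edge that meets the box passes all the way across it. A horizontal and a vertical edge cannot both do so, since they would meet at a vertex in the box. By symmetry, assume that no vertical edge meets it.

Then in each row with an end in $\Omega(y)$, the signal $\mathbf H^*$ is constant over the columns with an end in $\Omega(x)$. Hence $\mathbf H'[x-1,j]=\mathbf H'[x,j]$ for $j\in\{y-1,y\}$, and $(x,y)$ is not a vertex of $\mathbf H'$.

Each of the at most $4B$ vertices of $\mathbf H^*$ lies in $\Omega(x)\times\Omega(y)$ for at most $6\cdot6$ pairs $(x,y)$ of block endpoints. The bound follows. ∎

**Lemma 4.3.** *Given an $\eta$-summary of $\mathbf A$, one can find in time $(K/\eta)^{O(1)}$ a hierarchical histogram $\mathbf H$ with at most $19s$ buckets such that $\|\widehat{\mathbf A}-\widehat{\mathbf H}\|^2\le(1+O(\eta))\delta^2$.*

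**Proof:** Each member of $\Psi(T)$ is linear on each of at most two intervals and vanishes elsewhere. So there is a partition into $O(K/\eta^2)$ blocks for which $(\Gamma\otimes\Gamma)\widehat{\mathbf G}=\widehat{\mathbf G}$. Let $Z$ contain $\{p-1,p\}\cap[0,N)$ for each block endpoint $p$.

The moments of $\widehat{\mathbf G}$ on a box are sums of $O(K/\eta^2)$ closed-form terms. Tabulate them, and apply Lemma 3.3 to $\mathbf G$, $Z$ and $s$. Call the result $\mathbf H$. By Lemma 3.2, it has at most $19s$ buckets.

By Lemmas 4.2 and 3.4, the signal $\mathbf H'$ is among the candidates. Since $\Gamma\otimes\Gamma$ is an orthogonal projection that fixes $\widehat{\mathbf G}$,
$$\|\widehat{\mathbf G}-\widehat{\mathbf H}\|\le\|\widehat{\mathbf G}-\widehat{\mathbf H}'\|\le\|\widehat{\mathbf G}-\widehat{\mathbf H}^*\|\le(C+1)\delta .$$
Thus $\widehat{\mathbf H}^*-\widehat{\mathbf H}$ has norm at most $2(C+1)\delta$. It also has at most $2K$ nonzero coefficients. Applying the Cauchy–Schwarz inequality on those coefficients gives
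$$\begin{aligned}
\|\widehat{\mathbf A}-\widehat{\mathbf H}\|^2-\delta^2
&=\|\widehat{\mathbf G}-\widehat{\mathbf H}\|^2-\|\widehat{\mathbf G}-\widehat{\mathbf H}^*\|^2+2\langle\widehat{\mathbf A}-\widehat{\mathbf G},\ \widehat{\mathbf H}^*-\widehat{\mathbf H}\rangle\\
&\le2\cdot\sqrt{2K}\cdot\frac{C\eta\delta}{\sqrt K}\cdot2(C+1)\delta\ =\ O(\eta)\,\delta^2 .
\end{aligned}$$
∎

Take $\eta$ to be a small constant times $\epsilon$. Lemmas 2.1, 4.1 and 4.3 then give the following two theorems, for $B\ge2$ and $0<\epsilon<1$.

**Theorem 4.1.** *A deterministic algorithm finds a hierarchical histogram with $O(B\log B)$ buckets, whose rangesum error is at most $1+\epsilon$ times that of the best $B$-bucket histogram, in time $O(N^2)+(B\log(N)/\epsilon)^{O(1)}$.*

**Theorem 4.2.** *Suppose that $\mathbf A$ receives additive updates, chosen independently of the algorithm's random bits, and that its entries remain integers of size $N^{O(1)}$. There is a data structure of $O(\epsilon^{-2}B\log B\log^3N)$ words with update time $O(\log^3N)$ that outputs a histogram on request in time $(B\log(N)/\epsilon)^{O(1)}$. Each output has the guarantees of Theorem 4.1 with probability $1-N^{-c}$, for any fixed $c$.*

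## 5 Overlapping Buckets in Any Dimension

An *overlapping histogram* with $B$ buckets on $[0,N)^d$ is a linear combination of the indicators of $B$ products of intervals. Queries have $2d$ independent uniform endpoints. With $\widehat{\mathbf F}=(\Pi\Sigma)^{\otimes d}\mathbf F$, Lemma 2.1 holds with the factor $(2/(N+1))^d$, by the same proof.

Define *families* of orthogonal arrays recursively. A family of dimension 0 is $\emptyset$ or $\{1\}$. A family of dimension $d$ is given by a tree $T$ of intervals and a family $\mathcal F_\psi$ of dimension $d-1$ for each $\psi\in\Psi(T)$. Its members are the arrays $\psi\otimes f$ with $f\in\mathcal F_\psi$.

Each $\Delta\psi$ has at most five nonzero runs. So an array in the span of a family with $t$ members is the centered prefix array of an overlapping histogram with at most $5^dt$ buckets.

**Lemma 5.1.** *Let $d\ge1$, let $\mathbf H$ be an overlapping histogram with $B\ge1$ buckets, and let $D=\lceil\log(2B+1)\rceil$. Then $\widehat{\mathbf H}$ is in the span of a family with at most $5B(4D+1)^{d-1}$ members.*

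**Proof:** Let $T$ be a balanced tree that cuts at the endpoints of the buckets in the first coordinate, omitting the endpoint $N$. It has at most $2B$ internal nodes and depth at most $D$. For the first side $[p,q)$ of any bucket, $\Sigma\mathbf 1_{[p,q)}$ is linear on every leaf. If $d=1$, take all of $\Psi(T)$, which has at most $4B+1\le5B$ members.

If $d>1$, write $\widehat{\mathbf H}=\sum_\psi\psi\otimes\widehat{\mathbf H}_\psi$. By (3), each $\mathbf H_\psi$ is an overlapping histogram in dimension $d-1$ with $B_\psi\le B$ buckets, where $\sum_\psi B_\psi\le(4D+1)B$. Apply induction to each $\mathbf H_\psi$, using the empty family when $B_\psi=0$. ∎

**Theorem 5.1.** *Fix $d$. For $B\ge2$, one can find in time $N^{O(d)}$ an overlapping histogram with $O(B\log^{d-1}B)$ buckets whose rangesum error is at most that of every overlapping histogram with $B$ buckets.*

**Proof:** By Lemma 5.1, it suffices to find, for a given $t$, a family with at most $t$ members that maximizes the square norm of the projection of $\widehat{\mathbf A}$ onto its span. We may assume $t\le N^d$.

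This gain is the sum, over $\psi\in\Psi(T)$, of the gain of $\mathcal F_\psi$ on the array $\psi^T\widehat{\mathbf A}/\|\psi\|$. Only $O(N^3)$ vectors $\psi$ can occur: $\lambda_{[0,N]}$, and at most two for each interval and cut. For each of them, compute the best gains for all budgets recursively in dimension $d-1$.

Now run a dynamic program over intervals $L$ and budgets. Either $L$ is a leaf, with gain zero, or we choose a cut and divide the budget among the two children and the basis vectors of $W_L$. At the root, part of the budget also goes to $\lambda_{[0,N]}$. The recursion makes $N^{O(d)}$ calls, each taking $N^{O(d)}$ further time. ∎

## 6 Conclusions

The size-one bucket of an alternating histogram becomes, in two dimensions, a seam carrying a histogram of its own. Seams make the subproblems independent at the price of a factor $\Theta(\log B)$ in size. This gives two-dimensional versions of the exact-error, linear-time and dynamic results of [15], with $O(\log B)$ in place of the factor 2. We have not optimized the constants or the polynomial running times.

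We do not know whether an $(O(1),O(1))$-approximation can be computed in polynomial time. Theorem 3.2 shows only that optimizing over seamed histograms of size $O(B)$ does not give one.

Tilings in three dimensions also remain open. There the profile at a cut is a weighted sum of two-dimensional slices. One slice may have horizontal stripes and another vertical stripes, and their sum can need quadratically many buckets. Theorem 5.1 avoids this by letting buckets overlap. The planar result rests on the fact that histograms along a line can be added at linear cost.
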